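\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\def\bc{{\mathbf{c}}}\def\bd{{\mathbf{d}}}\def\be{{\mathbf{e}}}\def\bg{{\mathbf{g}}}
\def\bh{{\mathbf{h}}}\def\bt{{\mathbf{t}}}\def\bu{{\mathbf{u}}}\def\bv{{\mathbf{v}}}
\def\bw{{\mathbf{w}}}\def\bx{{\mathbf{x}}}\def\by{{\mathbf{y}}}\def\bz{{\mathbf{z}}}
\def\xb{{\bar{\mathbf{x}}}}\def\bM{{\mathbf{M}}}\def\bG{{\mathbf{G}}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cH{\mathcal{H}}\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}
\def\sfP{\mathsf{P}}\def\sfQ{\mathsf{Q}}\def\sfT{\mathsf{T}}
\def\bbR{\mathbb{R}}\def\bbZ{\mathbb{Z}}\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\mdw}{mDW}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
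\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Exact Linear Rate of Generalized Pursuit in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy pursuit builds a parsimonious solution one atom at a time, so its convergence rate determines how many atoms a given accuracy costs. We find the exact worst-case linear rate of generalized orthogonal matching pursuit on smooth strongly convex functions, for every condition number $\kappa$ and every dictionary width $\beta\in(0,1]$. The rate $\rho$ is the optimum of an explicit problem in two scalar variables. We prove an upper bound of $4\rho^{k-2}$ on the relative error after $k$ steps, and construct a function and a dictionary on which every step after the first contracts the error by exactly $\rho$. For every $\kappa>1$ the rate is strictly better than the known ones. The number of atoms per digit of accuracy is of order $\kappa(1-\beta)/\beta^2+\sqrt\kappa/\beta$, in place of $\kappa/\beta^2$. The case $\beta=1$ gives the exact linear rate of the greedy first-order method, and shows that this method misses the optimal first-order rate by a factor tending to $\sqrt2$ in iteration count.
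\end{abstract}

\section{Introduction}

Sparse regression, structured matrix factorization and low-rank tensor approximation all ask for a good linear combination of few elements of a prescribed set of atoms. Generalized pursuit treats these tasks uniformly. It obtains one atom per iteration from a linear minimization oracle (LMO), and then re-optimizes the weights of all atoms chosen so far. \citet[Theorem~1]{ktj} state that this algorithm converges linearly when the objective is a squared distance, and leave other objectives open. The contraction factor in their proof depends on the iteration. An explicit factor was later found by \citet{loc17}: it is $1-\beta^2/\kappa$, where $\kappa$ is the condition number of the objective and $\beta$ measures the width of the dictionary and the accuracy of the oracle.

That factor already holds for a line search along the newest atom. It gives no credit to the re-optimization of the weights, which is the expensive part of the algorithm. Nor can a better analysis of line search help much: its worst case is known \citep{dgt}, and is of order $\kappa/\beta^2$ iterations per digit.

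In this paper we determine what the re-optimization is worth. The upper bound comes from a potential function that treats the span of the chosen atoms and its orthogonal complement differently. The lower bound comes from a self-similar run of the algorithm, which we show to be generated by a smooth strongly convex function. The two rates agree for all $\kappa$ and $\beta$.

\textbf{Related work:} Fully corrective greedy methods for convex objectives were analyzed by \citet{tem} and \citet{np}. Linear rates in terms of the width are due to \citet{loc17}, with variants by \citet{ped} and \citet{cp}; see also \citet{bbf} for norming dictionaries. \citet{loc18} give affine invariant rates, and accelerate a different algorithm that also samples atoms at random. In terms of $\kappa$ and $\beta$, the best earlier bound that we know for general $\beta$ follows from the tight analysis of inexact line search by \citet{dgt}. We compare with it in Section~\ref{sec:compare}.

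When every unit vector is an atom, pursuit minimizes over the span of all past gradients. This is the greedy first-order method of \citet{dt20}, which goes back to the subspace methods of Nemirovski and Yudin. Drori and Taylor express its worst case as a semidefinite program, and solve this numerically in the strongly convex case. The optimal rate among all first-order methods is $(1-1/\sqrt\kappa)^2$ \citep{tmm,dt22}. A rate of about $1-\sqrt{2/\kappa}$ was proved by \citet{ppr} as an upper bound for a fixed-step method.

We borrow the interpolation inequality of \citet{thg}, and combine two instances of it with the ``weighted off-by-one'' weights of \citet{lrp}. Geometric sequences in $\ell^2$ are classical hard instances \citep{nes}, and building a hard function from prescribed gradients follows \citet{thg} and \citet{dt22}. Self-similar trajectories were recently used by \citet{ps} to find the exact rate of Nesterov's method.

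\paragraph{Contributions.}
\begin{itemize}
\item We prove a linear rate for the unmodified pursuit algorithm, with exact or approximate LMO, and show that it is attained for every $\kappa$ and $\beta$ (Theorem~\ref{thm:main}).
\item We show that it strictly improves the earlier rates whenever $\kappa>1$, and that pursuit converges at the accelerated rate $1-\Theta(1/\sqrt\kappa)$ exactly when $1-\beta=O(1/\sqrt\kappa)$ (Theorem~\ref{thm:size}).
\item We obtain the exact linear rate of the greedy first-order method (Corollary~\ref{cor:gfom}), and improved guarantees for matrix pursuit (Corollary~\ref{cor:matrix}).
\end{itemize}

\paragraph{Notation.} Vectors and matrices are bold and sets are calligraphic. The linear span of $\cS$ is $\lin(\cS)$. For a symmetric $2\times2$ matrix $\bM$ and vectors $\bv,\bg$ we write $\bM[\bv,\bg]:=M_{11}\|\bv\|^2+2M_{12}\ip{\bv}{\bg}+M_{22}\|\bg\|^2$. We use $0^0=1$.

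\section{Exact Rate of Generalized Pursuit in Hilbert Spaces}

Let $\cS$ be a bounded subset of a real Hilbert space $\cH$. Since we optimize over $\lin(\cS)$, we take $\cH$ to be the closure of this span. Let $f\colon\cH\to\bbR$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\bx^\star$ be its minimizer, and put $\kappa:=L/\mu$. Scaling $f$ does not affect Algorithm~\ref{algo}, so \emph{we assume throughout that $L=1$ and $\mu=1/\kappa$}. Squared distances are the case $\kappa=1$. We write $\bg_k:=\nabla f(\bx_k)$ and $\eps_k:=f(\bx_k)-f(\bx^\star)$.

\begin{algorithm}[h]
\caption{Generalized pursuit \citep{ktj}, without the optional atom correction}
\label{algo}
\begin{algorithmic}[1]
\STATE $\bx_0:=\mathbf 0$, $\cV_0:=\{\mathbf 0\}$
\FOR{$k=1,2,\dots$}
\STATE $\bz_k:=$ (Approx-)LMO$_\cS(\bg_{k-1})$ and $\cV_k:=\lin(\bz_1,\dots,\bz_k)$
\STATE $\bx_k:=\argmin_{\bx\in\cV_k}f(\bx)$
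\ENDFOR
\end{algorithmic}
\end{algorithm}

On input $\bg$, an LMO of accuracy $\delta\in(0,1]$ returns $\bz\in\cS$ with $\ip{-\bg}{\bz}\ge\delta\sup_{\bz'\in\cS}\ip{-\bg}{\bz'}$. Following \citet{loc17}, we use the minimal directional width and set
\[
\mdw(\cS):=\inf_{\|\by\|=1}\sup_{\bz\in\cS}\ip{\by}{\bz},\qquad
\beta:=\frac{\delta\,\mdw(\cS)}{\sup_{\bz\in\cS}\|\bz\|}.
\]
We assume $\beta>0$, which holds for every symmetric $\cS$ in finite dimension. Some such assumption is needed even for squared distances: for an orthonormal basis $\{\pm\be_j\}_{j\ge1}$ and the target $\sum_j\be_j/j$, one has $\eps_k\sim1/(2k)$. If $\sfP_k$ is the orthogonal projection onto $\cV_k$, the definition of $\beta$ gives
\begin{equation}\label{eq:angle}
\|\sfP_{k+1}\bg_k\|\ge\beta\|\bg_k\|\qquad\text{for all }k.
\end{equation}

\begin{definition}[The rate]\label{def:rate}
For $p\in(0,\beta]$ let $\ell(p):=(1-p^2/\beta^2)/(1-p)$, with $\ell(1):=2$ when $\beta=1$. A pair $(p,\omega)\in(0,\beta]\times(0,1]$ is \emph{admissible} if
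\[
\bM:=\begin{pmatrix}\mu(1+p\omega)-(1-p)\omega^2&\mu-\omega^2\\ \mu-\omega^2&(1-\omega^2)\,\ell(p)\end{pmatrix}
\]
is positive semidefinite. We define $\rho(\kappa,\beta):=1-\sup\{p^2\omega^2:(p,\omega)\text{ admissible}\}$.
\end{definition}

The pair $(\beta,\sqrt\mu)$ makes $\bM$ diagonal and is admissible. It corresponds to the known factor $1-\beta^2/\kappa$. Our main result says that the best pair gives the true rate. We leave out $\kappa=\beta=1$, where one step solves the problem.

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$ and $\beta\in(0,1]$, not both equal to $1$, and let $\rho=\rho(\kappa,\beta)$.
\begin{enumerate}
\item[(a)] Every run of Algorithm~\ref{algo} satisfies
\[
\eps_k\le4\rho^{\,k-j-2}\,\eps_j\qquad\text{for all }0\le j\le k.
\]
\item[(b)] There are a separable Hilbert space, a symmetric set $\cS$ of unit vectors with $\mdw(\cS)=\beta$, a $\kappa^{-1}$-strongly convex $f$ with $1$-Lipschitz gradient, and a run of Algorithm~\ref{algo} with exact LMO, such that
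\[
\eps_k=\rho^{\,k-j}\,\eps_j>0\qquad\text{for all }1\le j\le k.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
The algorithm needs to know neither $\kappa$ nor $\beta$. The proof of (a) uses only \eqref{eq:angle} and the fact that the $\bx_k$ minimize $f$ over increasing closed subspaces. It therefore covers several atoms per iteration, and an arbitrary starting point if $j\ge1$. It also allows $\beta$ to be replaced by any larger constant for which \eqref{eq:angle} holds along the run.

The first $n$ steps of the run in (b) can be realized in dimension $n+3$. For $\beta<1$ the run breaks ties in the LMO adversarially, but an arbitrarily small decrease of the width removes all ties. Both facts are shown at the end of the proof.

\subsection{Relationship with line-search rates}\label{sec:compare}

\citet[Theorem~5.1]{dgt} prove that in $\bbR^n$ an exact line search along a direction $\bd$ with $\|\bd+\nabla f(\bx)\|\le\theta\|\nabla f(\bx)\|$, $\theta<1$, multiplies the suboptimality by at most
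\[
\rho_{\rm LS}:=\left(\frac{\kappa(1+\theta)-(1-\theta)}{\kappa(1+\theta)+(1-\theta)}\right)^2 .
\]
This applies to Algorithm~\ref{algo} with $\theta=\sqrt{1-\beta^2}$. Note that $1/(1-\rho_{\rm LS})\ge\kappa/4$ for every $\beta$.

\begin{theorem}[Size of the rate]\label{thm:size}
For all $\kappa\ge1$ and $\beta\in(0,1]$,
\[
\max\left\{\frac{\kappa(1-\beta)}{\beta^2},\ \frac{\sqrt\kappa}{2\beta}\right\}
\le\frac1{1-\rho(\kappa,\beta)}\le
\frac{\kappa(1-\beta)}{\beta^2}+\frac{2\sqrt\kappa}{\beta}.
\]
Moreover $\rho(1,\beta)=1-\beta^2$, and $\rho(\kappa,\beta)<\min\{1-\beta^2/\kappa,\ \rho_{\rm LS}\}$ whenever $\kappa>1$.
\end{theorem}

For fixed $\beta<1$ it follows that $\kappa(1-\rho)\to\beta^2/(1-\beta)$ as $\kappa\to\infty$. The gain over $1-\beta^2/\kappa$ is thus a factor $1/(1-\beta)$ in iteration count. For narrow dictionaries this is modest, and Theorem~\ref{thm:main}(b) shows that no more is available. For wide dictionaries the gain grows up to order $\sqrt\kappa$. As $\kappa\to\infty$, we have $1/(1-\rho)=O(\sqrt\kappa)$ if and only if $1-\beta=O(1/\sqrt\kappa)$, that is, if the chosen atoms are guaranteed to lie within an angle $O(\kappa^{-1/4})$ of the negative gradient. For example, at $\kappa=10^4$ and $\beta=0.99$ we get $1/(1-\rho)<305$, whereas $1/(1-\rho_{\rm LS})>3300$ and $\kappa/\beta^2>10^4$.

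\begin{corollary}[Greedy first-order method]\label{cor:gfom}
Let $\kappa>1$. The exact worst-case linear rate of the method that minimizes $f$ over the span of all past gradients is $1-r^2$, where $r$ is the unique root in $(\kappa^{-1/2},1)$ of
\[
(\kappa r^2-1)^2=2\kappa(1+r)(1-r^2).
\]
As $\kappa\to\infty$, this rate is $1-(1+o(1))\sqrt{2/\kappa}$.
\end{corollary}

The triple momentum method has rate $(1-1/\sqrt\kappa)^2\approx1-2/\sqrt\kappa$ \citep{tmm}. So for large $\kappa$, exact minimization over the whole span is slower in the worst case than a method with fixed steps. Quadratic objectives do not show this effect. On them the greedy method is the conjugate gradient method, with rate about $1-4/\sqrt\kappa$.

All proofs are in the appendix.

\section{Matrix Pursuit}

Let $\cA_1\subset\bbR^n$ and $\cA_2\subset\bbR^m$ be compact, symmetric, spanning sets of unit vectors, for example the unit vectors of a given sparsity. Matrix pursuit is Algorithm~\ref{algo} on $\bbR^{n\times m}$ with the Frobenius inner product and the atoms $\bu\bv^\top$, $\bu\in\cA_1$, $\bv\in\cA_2$. Its $k$-th iterate is a sum of $k$ structured rank-one terms.

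\begin{corollary}\label{cor:matrix}
Suppose that every gradient $\bG$ met by matrix pursuit satisfies $\|\bG\|_F^2\le t\|\bG\|_{\rm op}^2$ for some $t\ge1$, as is always the case for $t=\min\{n,m\}$. Then Theorem~\ref{thm:main}(a) holds with $\beta=\delta\mdw(\cA_1)\mdw(\cA_2)/\sqrt t$. In particular, with unstructured factors and an exact LMO, relative accuracy $\epsilon$ is reached as soon as
\[
k\ge2+\big(\kappa(t-\sqrt t)+2\sqrt{\kappa t}\,\big)\log(4/\epsilon).
\]
\end{corollary}

The factor $1-\beta^2/\kappa$ gives the coefficient $\kappa t$ in front of the logarithm. We do not claim that Corollary~\ref{cor:matrix} is tight for any particular set of matrix atoms.

\section*{Conclusion and Future Work}

We have determined the worst-case linear rate of generalized pursuit as a function of the condition number and the width. Any better rate must use more information about the problem, or change the algorithm. Our bounds count atoms and assume that the weights are optimized exactly. It remains to find how much error in the weights the rate tolerates, and what the exact rate is for specific dictionaries such as rank-one matrices.

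\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on six auxiliary results. Propositions~\ref{prop:interp}--\ref{prop:sandwich} show that every admissible pair yields an upper bound. Proposition~\ref{prop:critical} selects one pair, and Propositions~\ref{prop:corr} and~\ref{prop:instance} show that its rate is attained. We assume $\mu<1$ until the final step.

For a pair $(p,\omega)$ we write
\[
r:=p\omega,\qquad q:=\sqrt{1-r^2},\qquad \lambda:=\frac{p^2-r^2}{1-p},\qquad
\Lambda:=(1-\omega^2)\big(1+p-\ell(p)\big).
\]
If $p<1$ then $\Lambda=\lambda(\beta^{-2}-1)$. If $p=1$ then $\beta=1$ and $\Lambda=0$, and we put $\lambda:=\infty$. An admissible pair has $\omega<1$, since otherwise $M_{22}=0\ne M_{12}$. Hence $r<p$ and $\lambda>0$.

Along a run, let $\sfQ_k$ be the orthogonal projection onto $\cV_k^\perp$. Optimality of $\bx_k$ gives $\sfQ_k\bg_k=\bg_k$. Define
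\begin{gather*}
\xb_k:=\bx_k-\bx^\star,\qquad \bu_k:=\bg_k-\mu\xb_k,\qquad \bv_k:=\xb_k-\bg_k,\\
\phi_k:=(1-\mu)\big(2\eps_k-\|\bg_k\|^2\big)-\mu\|\bv_k\|^2 .
\end{gather*}

\begin{proposition}\label{prop:interp}
We have $\phi_k\ge0$ and $\phi_{k+1}-q^2\phi_k\le2\ip{\bu_{k+1}}{\bv_{k+1}-q^2\bv_k}$.
\end{proposition}
\begin{proof}
The function $H:=f-f(\bx^\star)-\frac\mu2\|\cdot-\bx^\star\|^2$ is convex with $(1-\mu)$-Lipschitz gradient, and $\nabla H(\bx_k)=\bu_k$. The standard inequality for such functions \citep[Theorem~2.1.5]{nes} reads
\[
H(\bx_i)\ge H(\bx_j)+\ip{\bu_j}{\bx_i-\bx_j}+\frac{\|\bu_i-\bu_j\|^2}{2(1-\mu)} .
\]
Since $\phi_k=2(1-\mu)H(\bx_k)-\|\bu_k\|^2$ and $(1-\mu)\xb_k=\bu_k+\bv_k$, this is the same as $\phi_i\ge\phi_j+2\ip{\bu_j}{\bv_i-\bv_j}$. The index $\star$ is allowed too, with $\phi_\star=0$ and $\bu_\star=\bv_\star=\mathbf0$. The case $(i,j)=(k,\star)$ is the first claim. Adding the cases $(k,k+1)$ and $(\star,k+1)$ with weights $q^2$ and $1-q^2$ gives the second.
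\end{proof}

Fix an admissible pair and define the quadratic form
\begin{align}
N(\by,\bg)&:=\big(2\mu-(1-p)\omega^2\big)\|\by\|^2-2(\mu+p\omega^2)\ip{\by}{\bg}+(1+p)\|\bg\|^2\notag\\
&\phantom{:}=\bM[\by-\bg,\bg]+\mu(1-r)\|\by-\bg\|^2+\Lambda\|\bg\|^2.\label{eq:N}
\end{align}
Our potential function is
\[
\Phi_k:=\phi_k+\mu(1-r)\|\sfP_k\xb_k\|^2+N(\sfQ_k\xb_k,\bg_k).
\]

\begin{proposition}\label{prop:decay}
$\Phi_{k+1}\le q^2\Phi_k$.
\end{proposition}
\begin{proof}
Put $\bg:=\bg_{k+1}$ and $\by:=-\sfQ_{k+1}\bx^\star=\sfQ_{k+1}\xb_k=\sfQ_{k+1}\xb_{k+1}$. Further, let
\[
\bc:=(\sfP_{k+1}-\sfP_k)\xb_k,\quad \bt:=\sfP_{k+1}\bg_k,\quad \bh:=\sfQ_{k+1}\bg_k,\quad
\bw:=\sfP_{k+1}\xb_{k+1},\quad \bw':=\sfP_{k+1}\bv_k .
\]
Both $\bc$ and $\bt$ lie in $\cV_{k+1}\cap\cV_k^\perp$. Hence $N(\sfQ_k\xb_k,\bg_k)=N(\bc,\bt)+N(\by,\bh)$ and $\|\bw'\|^2=\|\sfP_k\xb_k\|^2+\|\bc-\bt\|^2$. Applying \eqref{eq:N} to $N(\bc,\bt)$ and using $\bM\succeq0$, we get the first of the following three relations. The other two follow from the definitions and $\bg\perp\cV_{k+1}$:
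\begin{align*}
\Phi_k&\ge\phi_k+\mu(1-r)\|\bw'\|^2+N(\by,\bh)+\Lambda\|\bt\|^2,\\
\Phi_{k+1}&=\phi_{k+1}+\mu(1-r)\|\bw\|^2+N(\by,\bg),\\
\ip{\bu_{k+1}}{\bv_{k+1}-q^2\bv_k}&=-\mu\ip{\bw}{\bw-q^2\bw'}+\ip{\bg-\mu\by}{r^2\by-\bg+q^2\bh}.
\end{align*}
By Proposition~\ref{prop:interp}, $\Phi_{k+1}-q^2\Phi_k\le\mu A+B-q^2\Lambda\|\bt\|^2$, where
\begin{align*}
A&:=-2\ip{\bw}{\bw-q^2\bw'}+(1-r)\big(\|\bw\|^2-q^2\|\bw'\|^2\big),\\
B&:=2\ip{\bg-\mu\by}{r^2\by-\bg+q^2\bh}+N(\by,\bg)-q^2N(\by,\bh).
\end{align*}
Expanding gives $A=-(1+r)\|\bw-(1-r)\bw'\|^2\le0$ and, with $\bg':=\bg+p\omega^2\by$,
\[
B=-(1-p)\|\bg'\|^2+2q^2\ip{\bg'}{\bh}-q^2(1+p)\|\bh\|^2 .
\]
By \eqref{eq:angle}, $\|\bh\|^2\le(\beta^{-2}-1)\|\bt\|^2$. If $p=1$, then $\beta=1$, so $\bh=\mathbf0$ and $B=\Lambda=0$. If $p<1$, maximizing over $\bg'$ gives
\[
B\le q^2\Big(\frac{q^2}{1-p}-1-p\Big)\|\bh\|^2=q^2\lambda\|\bh\|^2\le q^2\Lambda\|\bt\|^2.\qedhere
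\]
\end{proof}

\begin{proposition}\label{prop:sandwich}
We have $\Phi_k\ge2\min\{(1-r)(1-\mu),\ \lambda/\beta^2\}\,\eps_{k+1}$. If $\omega^2\ge\mu$, then also $\Phi_k\le4(1-\mu)\eps_k$.
\end{proposition}
\begin{proof}
By \eqref{eq:N} and $\phi_k\ge0$,
\[
\Phi_k\ge\phi_k+\mu(1-r)\|\bv_k\|^2+\Lambda\|\bg_k\|^2\ge(1-r)(1-\mu)\big(2\eps_k-\|\bg_k\|^2\big)+\Lambda\|\bg_k\|^2 .
\]
The point $\bx_k-\sfP_{k+1}\bg_k$ lies in $\cV_{k+1}$, so smoothness and \eqref{eq:angle} give
\begin{equation}\label{eq:onestep}
2\eps_{k+1}\le\big(2\eps_k-\|\bg_k\|^2\big)+(1-\beta^2)\|\bg_k\|^2 .
\end{equation}
Both terms on the right are non-negative, and $\Lambda=(1-\beta^2)\lambda/\beta^2$ if $\beta<1$. The first claim follows.

For the second, let $\by:=\sfQ_k\xb_k$. As $\ip{\by}{\bg_k}=\ip{\xb_k}{\bg_k}\ge0$, replacing $\omega^2$ by $\mu$ in the definition of $N$ can only increase $N(\by,\bg_k)$. Thus $N(\by,\bg_k)\le(1+p)\big(\mu\|\by-\bg_k\|^2+(1-\mu)\|\bg_k\|^2\big)$, and
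\[
\Phi_k\le\phi_k+2\big(\mu\|\bv_k\|^2+(1-\mu)\|\bg_k\|^2\big)=4(1-\mu)\eps_k-\phi_k.\qedhere
\]
\end{proof}

We next select the pair. For $p\in(0,1]$ and $\omega\in(\sqrt\mu,1)$ define
\begin{gather*}
\zeta:=1-\omega^2,\qquad \chi:=\sqrt{\tfrac12\mu(1+r)\big(2(1-p)+p\zeta\big)},\qquad d:=\frac{\zeta}{\chi+(1-p)\omega^2},\\
a:=\frac{\chi d}{1-p\omega^2},\qquad b:=1-a,\qquad s:=\frac{1-p}q,\qquad\tau:=\frac{1-r}q,\qquad \gamma_j:=as^j+bq^j\quad(j\ge0).
\end{gather*}
Then $a,d>0$ and $0\le s<\tau<q<1$. Also $b\ge0$, because $b(1-p\omega^2)=(1-p)\omega^2(1+d)$. In particular $\gamma_0=1$, and $0\le\gamma_j<1$ for $j\ge1$.

\begin{proposition}\label{prop:critical}
For each $\beta\in(0,1]$ there is an admissible pair with $\omega\in(\sqrt\mu,1)$, and with $p=1$ if $\beta=1$, such that $\sum_{j\ge0}\gamma_j^2=\beta^{-2}$ and
\begin{equation}\label{eq:crit}
(\omega^2-\mu)(1-p+\chi)=\mu p(1+\omega)\zeta .
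\end{equation}
This pair satisfies $\lambda/\beta^2\ge(1-r)(1-\mu)$ and
\begin{equation}\label{eq:d}
\big(\chi+\mu(1+r)\big)d=1-\mu .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Existence.} After division by $(1+\omega)\zeta$, equation \eqref{eq:crit} becomes
\[
\frac{\omega^2-\mu}{1+\omega}\left[\frac{1-p}\zeta+\sqrt{\frac{\mu(1+p\omega)}2\Big(\frac{2(1-p)}{\zeta^2}+\frac p\zeta\Big)}\ \right]=\mu p .
\]
The left side is jointly continuous. For fixed $p\in(0,1]$ it increases strictly from $0$ to $\infty$ as $\omega$ runs through $(\sqrt\mu,1)$. So there is a unique solution $\omega(p)$, and it is continuous in $p$. Along this curve $\sum_j\gamma_j^2$ is continuous. It equals $1$ at $p=1$, where $s=b=0$. It tends to $\infty$ as $p\to0$, because $\gamma_j\ge s^j\ge(1-p)^j$. Hence it takes the value $\beta^{-2}$.

\emph{Admissibility.} We have $M_{11}=\mu p(1+\omega)-(1-p)(\omega^2-\mu)$. By \eqref{eq:crit}, $\zeta M_{11}=(\omega^2-\mu)(\chi+(1-p)\omega^2)$, that is,
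\begin{equation}\label{eq:row}
M_{11}d=\omega^2-\mu=-M_{12}>0 .
\end{equation}
Adding $(\chi+(1-p)\omega^2)d=\zeta$ gives \eqref{eq:d}. Put $Z:=\frac12\mu(1+r)d^2$. The definitions of $\chi$, $d$ and $M_{11}$ give
\begin{equation}\label{eq:Z}
Z\big(2(1-p)+p\zeta\big)=\chi^2d^2=\big(\zeta-(1-p)\omega^2d\big)^2,\qquad M_{11}d^2=2Z-(1-p)\omega^2d^2 .
\end{equation}
From $q^2(1-s^2)=p(2(1-p)+p\zeta)$ we get
\begin{equation}\label{eq:s}
a^2\Big(\frac1{1-s^2}-\omega^2\Big)=\frac{a^2(1-p\omega^2)^2}{p(2(1-p)+p\zeta)}=\frac Zp .
\end{equation}
Moreover $b+ap\omega^2=1-\chi d=\omega^2(1+(1-p)d)$. Summing geometric series,
\[
\frac1{\beta^2}=\frac{a^2}{1-s^2}+\frac{2ab}p+\frac{b^2}{r^2}=\frac{(b+ap\omega^2)^2}{r^2}+\frac Zp=\frac{\omega^2(1+(1-p)d)^2+pZ}{p^2}.
\]
Together with \eqref{eq:Z}, this yields
\[
\zeta\Big(1-\frac{p^2}{\beta^2}\Big)=\big(\zeta-(1-p)\omega^2d\big)^2-(1-p)^2\omega^2d^2-p\zeta Z=(1-p)M_{11}d^2 .
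\]
Thus $p\le\beta$, and $M_{22}=M_{11}d^2$ if $p<1$. If $p=1$, then \eqref{eq:Z} gives $Z=\zeta$, and again $M_{22}=2\zeta=M_{11}d^2$. By \eqref{eq:row}, $\bM=M_{11}(1,-d)^\top(1,-d)\succeq0$.

\emph{The bound on $\lambda$.} We may assume $p<1$. Then
\[
\frac\lambda{\beta^2}=\lambda+\Lambda=\frac\zeta{1-p}-M_{22}=\frac\zeta{1-p}-(\omega^2-\mu)d=\Big(\frac\chi{1-p}+\mu\Big)d .
\]
By \eqref{eq:d}, this is at least $(1-\mu)/(1+r)\ge(1-r)(1-\mu)$.
\end{proof}

We call this pair \emph{critical}, and use it to prescribe a run. Let $(\be_j)$ be the standard basis of $\ell^2(\bbZ)$ and let $\sfT\be_j:=\be_{j+1}$. For $k\in\bbZ$ we now \emph{define}
\[
\bg_k:=q^k\sfT^k\sum_{j\ge0}\gamma_j\be_j,\qquad
\xb_k:=q^k\sfT^k\Big((1+d)\sum_{j\ge0}q^j\be_j+d\sum_{j<0}\tau^{-j}\be_j\Big),
\]
and, as before, $\bu_k:=\bg_k-\mu\xb_k$ and $\bv_k:=\xb_k-\bg_k$. The next result is what allows a convex function to pass through these data.

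\begin{proposition}\label{prop:corr}
$\ip{\bu_j}{\bv_k}\le\ip{\bu_k}{\bv_k}$ for all $j,k\in\bbZ$.
\end{proposition}
\begin{proof}
Let $R(n):=\ip{\bu_n}{\bv_0}$. Since $\ip{\bu_j}{\bv_k}=q^{2k}R(j-k)$, we must show $R(n)\le R(0)$. We do this for every solution of \eqref{eq:crit} with $p<1$. The case $p=1$ then follows by continuity along the curve $\omega(p)$.

By \eqref{eq:d}, $b-\mu(1+d)=\mu dr-ap\omega^2$. So on the unit circle the generating functions of the coordinates of $\bu_0$ and $\bv_0$ are the rational functions
\[
U(z)=\frac{\mu dr-ap\omega^2}{1-qz}+\frac a{1-sz}-\frac{\mu d\tau}{z-\tau},\qquad
V(z)=\frac{a+d}{1-qz}-\frac a{1-sz}+\frac{d\tau}{z-\tau}.
\]
By Parseval's identity,
\[
R(n)=\frac1{2\pi i}\oint_{|z|=1}(qz)^nU(z)\frac{V(1/z)}z\,\mathrm{d}z,\qquad
\frac{V(1/z)}z=\frac{a+d}{z-q}-\frac a{z-s}+\frac{d\tau}{1-\tau z}.
\]
We use the relations
\[
qs=1-p,\quad q\tau=1-r,\quad \frac q\tau=1+r,\quad \frac{\tau}{\tau-s}=\frac{1-r}{p-r},\quad \frac{\tau^2}{1-\tau^2}=\frac{1-r}{2r},\quad a(p-r^2)=p\chi d,
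\]
together with \eqref{eq:s}. With $K:=\frac{p\chi}{p-r}+\frac{1+r}2>0$, they give
\[
U(q)=V(0)=0,\qquad V(1/\tau)=-\frac{dK}r,\qquad aU(s)=\frac{\mu d^2K}p,\qquad
U(1/\tau)=d\Big(\frac\chi{p-r}-\frac{\mu(1+r)}{2r}\Big).
\]

For $n\ge0$ we sum the residues at $q$, $\tau$ and $s$, and obtain
\[
R(n)=\mu d^2K\Big(\frac{(1-r)^n}r-\frac{(1-p)^n}p\Big).
\]
Hence $R(n+1)-R(n)=\mu d^2K\big((1-p)^n-(1-r)^n\big)\le0$ for $n\ge0$, and $R(1)=R(0)$.

For $n\le1$ the integrand is $O(|z|^{n-3})$ at infinity, because $V(0)=0$. So we may use the simple poles $1/q$, $1/s$ and $1/\tau$ outside the circle instead. This gives
\[
R(n)=c_0+c_1(q/s)^n+c_2(1+r)^n,\qquad c_2=d\,U(1/\tau),
\]
with $c_0,c_1$ independent of $n$. The identity $R(1)=R(0)$ forces $c_1(q/s-1)=-rc_2$. Therefore
\[
R(n+1)-R(n)=rc_2\big((1+r)^n-(q/s)^n\big)\qquad(n\le0).
\]
The bracket is non-negative since $q/s>1+r$. It remains to check $c_2\ge0$. With $\nu:=\mu(1+r)/2$, this is the inequality $\chi\ge\nu(1-\omega)/\omega$. It holds because $\nu\le\mu<\omega^2$, so that
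\[
\chi^2\ge\nu(1-\omega^2)\ge\nu(1-\omega)^2\ge\nu^2(1-\omega)^2/\omega^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:instance}
Theorem~\ref{thm:main}(b) holds with the number $q^2$ of the critical pair in place of $\rho$.
\end{proposition}
\begin{proof}
\emph{The space.} Let $\bw:=\sum_{j\le0}\tau^{-j}\be_j$, and let $\cE$ be the closed span of $\bw,\be_1,\be_2,\dots$. Let $\cH:=\cE\oplus\bbR\be_*$ for a new unit vector $\be_*$ orthogonal to $\ell^2(\bbZ)$, and write $\sfP$ for the orthogonal projection onto $\cE$. The space $\cE$ contains $\xb_k$ and $\bg_k$ for $k\ge1$, and it contains $\bv_0$. For $k\ge0$ we have
\begin{equation}\label{eq:w}
0<\ip{\bw}{\bv_k}=d(1-r)^k\|\bw\|^2\le\ip{\bw}{\bv_0}.
\end{equation}
For a number $\xi\ge0$ to be chosen below, set
\[
\tilde\bx:=\sfP\xb_0+\xi\bw,\qquad \tilde\bg:=\sfP\bg_0+\xi\bw,\qquad\tilde\bu:=\tilde\bg-\mu\tilde\bx=\sfP\bu_0+(1-\mu)\xi\bw .
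\]
Note that $\tilde\bx-\tilde\bg=\bv_0$.

\emph{The function.} On $\cH$ define $\psi(\bv):=\sup_{j\ge0}\ip{\sfP\bu_j}{\bv}$ if $\ip{\bw}{\bv}\le\ip{\bw}{\bv_0}$, and $\psi(\bv):=\infty$ otherwise. This function is closed and convex. It satisfies $\psi\ge\psi(\mathbf0)=0$, since $\bu_j\to\mathbf0$. By Proposition~\ref{prop:corr} and \eqref{eq:w}, $\psi(\bv_k)=\ip{\bu_k}{\bv_k}$ and $\sfP\bu_k\in\partial\psi(\bv_k)$ for $k\ge0$. Since $\bw$ is an outer normal to the domain of $\psi$ at $\bv_0$, also $\tilde\bu\in\partial\psi(\bv_0)$.

The Moreau envelope $\Psi(\by):=\min_\bv\{\psi(\bv)+\frac12\|\by-\bv\|^2\}$ is convex with $1$-Lipschitz gradient. Whenever $\bu\in\partial\psi(\bv)$, it satisfies $\nabla\Psi(\bu+\bv)=\bu$ and $\Psi(\bu+\bv)=\psi(\bv)+\frac12\|\bu\|^2$. Hence
\[
F(\bx):=\frac\mu2\|\bx\|^2+\frac{\Psi((1-\mu)\bx)}{1-\mu}
\]
is $\mu$-strongly convex with $1$-Lipschitz gradient, and $\min F=F(\mathbf0)=0$. Moreover $\nabla F(\tilde\bx)=\tilde\bg$, and for $k\ge1$,
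\[
\nabla F(\xb_k)=\bg_k,\qquad F(\xb_k)=\frac\mu2\|\xb_k\|^2+\frac{\ip{\bu_k}{\bv_k}+\frac12\|\bu_k\|^2}{1-\mu}=q^{2(k-1)}F(\xb_1)>0 .
\]
We take $f(\bx):=F(\bx+\tilde\bx)$.

\emph{The dictionary.} Let
\begin{equation}\label{eq:S}
\cS:=\{\pm\bw/\|\bw\|\}\cup\{\pm\be_j:j\ge1\}\cup\{\bz\in\cH:\|\bz\|=1,\ \|\sfP\bz\|\le\beta\}.
\end{equation}
Consider a unit vector $\by=\sfP\by+t\be_*$. With the sign of $t$, the atom $\bz=\beta\sfP\by\pm(1-\beta^2\|\sfP\by\|^2)^{1/2}\be_*$ satisfies $\ip{\by}{\bz}\ge\beta\|\sfP\by\|^2+t^2\ge\beta$. So $\mdw(\cS)\ge\beta$. For $k\ge1$, the vector $\bg_k$ is orthogonal to $\bw$, and its largest coordinate in absolute value is $\ip{\bg_k}{\be_k}=q^k=\beta\|\bg_k\|$. Hence $-\be_k$ is an exact answer of the LMO at $\bg_k$, and $\mdw(\cS)=\beta$.

At $\tilde\bg$, the atom $-\bw/\|\bw\|$ is the exact answer. If $\beta<1$, this holds once $\xi$ is large enough. If $\beta=1$, it holds because $\bg_0=\be_0$, so that $\tilde\bg$ is a positive multiple of $\bw$.

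\emph{The run.} We have $\nabla f(\mathbf0)=\tilde\bg$, so $\cV_1=\lin(\bw)$. Suppose $\cV_k=\lin(\bw,\be_1,\dots,\be_{k-1})$ with $k\ge1$. The vectors $\xb_k$ and $\tilde\bx$ lie in $\cE$, and both have $j$-th coordinate $(1+d)q^j$ for all $j\ge k$. So $\xb_k-\tilde\bx\in\cV_k$. The gradient of $f$ at this point is $\bg_k\perp\cV_k$, and therefore $\bx_k=\xb_k-\tilde\bx$. The LMO may now return $-\be_k$, which continues the induction. Thus $\eps_k=F(\xb_k)=q^{2(k-1)}\eps_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa>1$, and let $q$ belong to the critical pair. Let $q'$ belong to any other admissible pair. By Propositions~\ref{prop:decay} and~\ref{prop:sandwich}, every run has $\eps_k=O(q'^{\,2k})$. Applying this to the run of Proposition~\ref{prop:instance} shows $q'\ge q$. So the critical pair attains the supremum in Definition~\ref{def:rate}, that is, $\rho=q^2$. This proves (b).

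For (a), Propositions~\ref{prop:decay}--\ref{prop:critical} give, for $k>j$,
\[
2(1-r)(1-\mu)\eps_k\le\Phi_{k-1}\le\rho^{k-1-j}\Phi_j\le4(1-\mu)\rho^{k-1-j}\eps_j .
\]
Since $1-r=\rho/(1+r)\ge\rho/2$, the claim follows. The case $k=j$ is trivial.

Now let $\kappa=1$ and $\beta<1$. The pair $(\beta,1)$ is admissible, so $\rho=1-\beta^2$. Here $\|\bg_k\|^2=2\eps_k$, and (a) follows from \eqref{eq:onestep}. For (b), take the space and the dictionary \eqref{eq:S} without $\bw$, and $f(\bx)=\frac12\|\bx-\sum_{j\ge1}\rho^{j/2}\be_j\|^2$. The largest coordinate of the residual $\sum_{j>k}\rho^{j/2}\be_j$ is $\beta$ times its norm. So the LMO may return $\be_1,\be_2,\dots$ in this order, and then $\eps_k=\rho^k\eps_0$.
\end{proof}

We finally justify the two remarks on the lower bound. For $\kappa>1$, the minimizer and the iterates and gradients of index at most $n$ lie in the span of $\cV_n$, $\be_*$, $\sum_{j\ge n}q^{j-n}\be_j$ and $\sum_{j\ge n}s^{j-n}\be_j$. For $\kappa=1$ the same holds with $q=\sqrt\rho$ and without the last vector. Restricting $f$ and $\cS$ to this span preserves the first $n$ steps and the proof that the width is at least $\beta$. Next, replace $\beta$ by any $\beta'\in(0,\beta)$ in \eqref{eq:S}. The width is then at least $\beta'$, and every answer of the LMO along the run is unique, since $\gamma_j<\gamma_0$ for $j\ge1$.

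\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
For $\kappa=1$ the pair $(\beta,1)$ gives $\rho=1-\beta^2$, which satisfies both bounds. Let $\kappa>1$ and $\eta:=\sqrt\mu$.

\emph{Upper bound.} If $\kappa\le4$, the pair $(\beta,\eta)$ gives $1/(1-\rho)\le\kappa/\beta^2=\kappa(1-\beta)/\beta^2+\kappa/\beta$, which suffices. Otherwise define $p$ by $1/p=1/\beta+\eta/2$, and put $D:=1-p+\eta p\ge\eta$ and $\omega^2:=\mu/D\le\eta$. Then $1-p^2/\beta^2=\eta p(1-\eta p/4)\ge\eta p(1-\eta)$, and so
\[
M_{11}\ge\frac{\mu\eta p}D,\qquad M_{22}\ge\frac{(1-\eta)^2\eta p}D,\qquad M_{12}=-\frac{\mu(1-\eta)p}D .
\]
The pair is therefore admissible, and
\[
\frac1{1-\rho}\le\frac{\kappa D}{p^2}=\kappa\Big(\frac1\beta+\frac\eta2\Big)\Big(\frac1\beta-1+\frac{3\eta}2\Big)=\frac{\kappa(1-\beta)}{\beta^2}+\frac{2\sqrt\kappa}\beta-\frac{\sqrt\kappa}2+\frac34 .
\]
The last two terms have negative sum.

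\emph{Lower bound.} Take the critical pair, so that $1-\rho=p^2\omega^2$. Since $M_{11}>0$, we have $\chi^2\ge\mu(1+r)(1-p)\ge(1-p)^2\omega^2$. Then \eqref{eq:crit} gives $(\omega^2-\mu)(1-p)\le\mu p$, that is, $(1-p)\omega^2\le\mu$. As $p\le\beta$,
\[
\frac1{p^2\omega^2}\ge\frac{\kappa(1-p)}{p^2}\ge\frac{\kappa(1-\beta)}{\beta^2}.
\]
Next, $M_{11}\le2\mu$ and $\ell(p)\le2$. If $\omega^2>2\eta$, we would get $\mu(2-\eta)^2<M_{12}^2\le M_{11}M_{22}\le4\mu(1-2\eta)$, which is false. So $p^2\omega^2\le2\eta\beta^2\le2\eta\beta$.

\emph{Strictness.} Consider the second step of the run in Proposition~\ref{prop:instance}, realized in finite dimension. The new atom is $-\be_1$, whereas $\ip{\bx_2-\bx_1}{\bw}=-dr(1-r)\|\bw\|^2\ne0$. As $\bx_2$ is the unique minimizer over $\cV_2$, exact line search from $\bx_1$ along $\be_1$ ends with an error strictly larger than $\eps_2=\rho\eps_1$. That error is at most $\eps_1-\frac12\beta^2\|\bg_1\|^2\le(1-\beta^2/\kappa)\eps_1$. It is also at most $\rho_{\rm LS}\eps_1$, by the result quoted in Section~\ref{sec:compare} with $\bd=-\ip{\bg_1}{\be_1}\be_1$.
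\end{proof}

\subsection{Proof of Corollary~\ref{cor:gfom}}

\begin{proof}
The method is Algorithm~\ref{algo} with exact LMO on the unit sphere, and for $\beta=1$ the set \eqref{eq:S} is the unit sphere. So its exact rate is $\rho(\kappa,1)$. The critical pair has $p=1$ and $\omega=r$, and \eqref{eq:crit} reads $(r^2-\mu)\chi=2\chi^2$. On $(\sqrt\mu,1)$ this is equivalent to $(r^2-\mu)^2=2\mu(1+r)(1-r^2)$, which is the stated equation. Uniqueness was shown in the proof of Proposition~\ref{prop:critical}. As $\mu\to0$ the equation forces $r\to0$, and then $r^2=(1+o(1))\sqrt{2\mu}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:matrix}}

\begin{proof}
Let $\by$ be a top left singular vector of $\bG$. Then
\[
\max_{\bu\in\cA_1,\,\bv\in\cA_2}\bu^\top\bG\bv\ge\mdw(\cA_1)\max_{\bv\in\cA_2}\|\bG\bv\|\ge\mdw(\cA_1)\max_{\bv\in\cA_2}\by^\top\bG\bv\ge\mdw(\cA_1)\mdw(\cA_2)\|\bG\|_{\rm op}.
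\]
The atoms have unit Frobenius norm, so \eqref{eq:angle} holds with the stated $\beta$. The last claim follows from Theorem~\ref{thm:size} with $\beta=t^{-1/2}$, and from $\rho\le\exp(-(1-\rho))$.
\end{proof}

\end{document}
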